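# Gaussian Measurements Are Optimal for Weakly Initialized PhaseMax among I.I.D. and Smoothed Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** PhaseMax recovers a complex signal from phaseless measurements by a convex program built on an initial estimate. Salehi, Abbasi and Hassibi showed that with Gaussian measurement vectors its phase transition is at $m=4n/\cos^2\theta$, where $n$ is the dimension and $\theta$ is the angle between the estimate and the signal. We prove that for weak estimates the constant $4$ cannot be lowered within two large classes of designs chosen independently of the signal and the estimate. First, add Gaussian noise of relative size $\sigma$ to an arbitrary measurement matrix. If $\cos\theta$ is at most a small constant times $\varepsilon^4\sigma$ and $m\le(4-\varepsilon)n/\cos^2\theta$, then the error on a random signal and estimate stays bounded away from zero as $n\to\infty$. Second, fix $n$ and draw the vectors i.i.d. from an arbitrary law. As $\theta\to\pi/2$, the required number of measurements times $\cos^2\theta$ has a limit distribution with mean at least $4n-2$. Equality holds only for the Gaussian ensemble, up to rescaling of the vectors.

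## I. Introduction

Phase retrieval asks for a vector in $\mathbb C^n$ given the moduli of $m$ linear measurements. It arises in optics and crystallography, where detectors record intensities. Semidefinite relaxations such as PhaseLift [2] solve it with rigorous guarantees, but they optimize over $n\times n$ matrices.

PhaseMax, due to Goldstein and Studer [3] and to Bahmani and Romberg [4], stays in dimension $n$. It treats each measured modulus as an upper bound and maximizes the correlation with an initial estimate. After the first guarantees [3]–[5], Dhifallah, Thrampoulidis and Lu found its exact threshold for real Gaussian measurements [6]. Salehi, Abbasi and Hassibi [1] then found the complex Gaussian threshold, $m/n=4/\cos^2\theta$.

For a weak estimate this is far above the $2n$ measurements that determine almost every signal [7]. The choice of ensemble is known to move other thresholds in phase retrieval [8], so one may hope to improve [1] with sparse, anisotropic or structured vectors. The analyses above fix the ensemble in advance and do not address this possibility.

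In this paper we prove lower bounds that match the constant of [1] as $\theta\to\pi/2$. The first holds in the large system limit for every matrix after a small random perturbation, as in smoothed analysis [9]. The perturbation may be as small as a large multiple of $\cos\theta$. The second holds in each fixed dimension for every i.i.d. ensemble, with no density, moment or isotropy assumption, and it identifies the unique optimizer.

The Gaussian comparison method of [1], [6] does not apply to these matrices, nor do the results on linear programs with i.i.d. entries in [10], [11]. We compare the constraints instead with the zero cell of an anisotropic Poisson hyperplane process. Isotropic cells of this type are studied in [12], [13]. We bound the anisotropic cell in terms of the second moment matrix of its normals, using a Jacobian identity of Aomoto and Forrester [14].

Section II describes the model, Section III states and discusses the results, and Section IV contains the proofs.

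## II. Problem Setup

### A. Notations

We write $j$ for the imaginary unit and $v^*$ for the conjugate transpose. Complex spaces are also viewed as real spaces with inner product $\langle v,w\rangle=\operatorname{Re}v^*w$. The space $x^\perp$ is the complex orthogonal complement of $x$. The circular Gaussian law with mean $\beta$ and variance $\omega$ is $\mathcal N_{\mathbb C}(\beta,\omega)$. A *standard normal* vector has independent $\mathcal N(0,1)$ real coordinates. The support function of a set $K$ is $h_K(u)=\sup_{w\in K}\langle u,w\rangle$. Matrix norms are operator norms, and constants in $O(\cdot)$ are absolute.

### B. Setup

Given measurement vectors $a_1,\dots,a_m\in\mathbb C^n$, PhaseMax is the program

$$\max_{x\in\mathbb C^n}\ \langle x_{\rm init},x\rangle\quad\text{subject to}\quad |a_i^*x|\le|a_i^*x_0|,\quad 1\le i\le m.\tag{1}$$

The signal $x_0$ is uniform on the unit sphere, and

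$$x_{\rm init}=x_0\cos\theta+u\sin\theta,\qquad 0<\theta<\pi/2,$$

where $u$ is uniform on the unit sphere of $x_0^\perp$. The pair $(x_0,u)$ is independent of the measurement vectors. The error of a maximizer $\hat x$ is $\operatorname{dist}(\hat x,x_0)=\min_\phi\|e^{j\phi}\hat x-x_0\|$.

For Gaussian vectors this model is equivalent to fixing the signal and the estimate, as in [1]. For any ensemble, a guarantee for each fixed pair at angle $\theta$ implies the same guarantee for the random pair. Our lower bounds therefore also limit such guarantees.

## III. Main Results

The first theorem is in the regime of [1], where $\theta$ is fixed and $n\to\infty$.

**Theorem III.1 (smoothed designs).** *There is an absolute constant $c_0>0$ with the following property. Let $\varepsilon,\sigma\in(0,1]$ and $0<\cos\theta\le c_0\varepsilon^4\sigma$. Let $a_1^\circ,\dots,a_m^\circ\in\mathbb C^n$ be arbitrary vectors of norm at most $1$, and put*

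$$a_i=a_i^\circ+\sigma n^{-1/2}\gamma_i,$$

*where all entries of all $\gamma_i$ are independent $\mathcal N_{\mathbb C}(0,1)$. If $n\ge n_0$ and*

$$m\le\frac{(4-\varepsilon)\,n}{\cos^2\theta},$$

*then with probability at least $1-e^{-cn}$ the value of (1) is at least $(1+c_0\varepsilon^{10})\cos\theta$, and every maximizer satisfies*

$$\operatorname{dist}(\hat x,x_0)\ge c_0\varepsilon^{10}\cos\theta .$$

*Here $c>0$ and $n_0$ depend only on $\varepsilon,\sigma,\theta$.*

The solver knows the perturbed vectors exactly, and the measurements are noiseless. The choice $a_i^\circ=0$ gives the Gaussian ensemble. Together with [1], the theorem therefore shows that the best oversampling ratio over all smoothed designs is

$$\frac{4-O\big((\cos\theta/\sigma)^{1/4}\big)}{\cos^2\theta}.$$

The second theorem needs no perturbation.

**Theorem III.2 (i.i.d. designs).** *Fix $n\ge2$, and let $a_1,a_2,\dots$ be i.i.d. with an arbitrary Borel law on $\mathbb C^n\setminus\{0\}$ that does not depend on $\theta$. Let $M_\theta\le\infty$ be the least $m$ for which $x_0$ is the unique maximizer of (1). As $\theta\to\pi/2$, the variable $M_\theta\cos^2\theta$ converges in distribution to a variable $T\in[0,\infty]$ with the following properties.*

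*(a) $\mathbb E\,T\ge4n-2$. Equality holds if and only if the complex line spanned by $a_1$ is uniformly distributed, as it is for Gaussian vectors.*

*(b) For $\varepsilon\in(0,1]$, we have $\mathbb P\{T\le(4-\varepsilon)(n-1)\}\le Ce^{-c\varepsilon^3n}$, with absolute constants $C,c>0$.*

*Remark 1.* The design must not depend on the estimate. If the $a_i$ are Gaussian with covariance $I+b\,x_{\rm init}x_{\rm init}^*$, a linear change of variables and [1] give the threshold $4+4\tan^2\theta/(1+b)$.

*Remark 2.* The bound $4n-2$ does not extend to all deterministic designs. Let $n=2$, so that complex lines form a two-dimensional sphere. For $w\perp x_0$ of norm $\cot\theta$, the set $\{a:\operatorname{Re}(a^*w/a^*x_0)>1\}$ is an open cap of normalized area $(1-\sin\theta)/2\sim\cos^2\theta/4$. By Lemma IV.1 below, a design that meets every such cap always succeeds. Hexagonal patterns in small charts have covering density $2\pi/\sqrt{27}+o(1)$. They give such a design with about $4.84/\cos^2\theta$ vectors, whereas $4n-2=6$.

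*Remark 3.* Both theorems concern weak estimates. We make no optimality claim at moderate angles. We also do not decide whether the perturbation in Theorem III.1 can be removed for large $n$.

## IV. Proofs

We first reduce recovery to a bound on the support function of a polyhedron and estimate that function for a Poisson cell. Next we show that distant constraints change it very little. The last two subsections compare each measurement model with a Poisson cell.

### A. Reduction to a Polyhedron

Almost surely $a_i^*x_0\ne0$ for all $i$. Define

$$\mathcal K=\{w\in x_0^\perp:\ \operatorname{Re}(a_i^*w/a_i^*x_0)\le1\ \text{ for all } i\}.$$

The following is a quantitative form of the cone conditions in [1], [3].

**Lemma IV.1.** *(a) If $\mathcal K$ is bounded and $h_{\mathcal K}(u)<\cot\theta$, then $x_0$ is the unique maximizer of (1).*

*(b) Let $w\in\mathcal K$ satisfy $|a_i^*w/a_i^*x_0|\le\Lambda$ for all $i$, where $\Lambda\ge1$. For $0<\eta<1$ and $\lambda=\eta/(2\Lambda^2)$, the point $(1-\lambda)x_0+\lambda(1-\eta)w$ is feasible. In particular, $x_0$ is not a maximizer if $h_{\mathcal K}(u)>\cot\theta$.*

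*Proof.* (a) Let $(1-\alpha+j\beta)x_0+w$ be feasible with objective at least $\cos\theta$, where $\alpha,\beta$ are real and $w\perp x_0$. Then $\operatorname{Re}(a_i^*w/a_i^*x_0)\le\alpha$ and $\langle u,w\rangle\ge\alpha\cot\theta$. If $\alpha>0$, the point $w/\alpha\in\mathcal K$ contradicts the hypothesis. If $\alpha\le0$, all positive multiples of $w$ lie in $\mathcal K$, so $w=0$. Feasibility then gives $\alpha=\beta=0$.

(b) For $q=(1-\eta)a_i^*w/a_i^*x_0$ we have $|1+\lambda(q-1)|^2\le1-2\lambda\eta+4\lambda^2\Lambda^2=1$. For the last assertion, choose $w\in\mathcal K$ with $\langle u,w\rangle>\cot\theta$ and take $\eta$ small. ∎

### B. The Poisson Cell

Let $\nu$ be a finite even measure on $\mathbb R^d$ with bounded support, and set $\Sigma=\int\xi\xi^T\,d\nu$. Take a Poisson process of pairs $(\xi,R)\in\mathbb R^d\times(0,\infty)$ with intensity $d\nu(\xi)\,2R\,dR$. Its *cell* is

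$$Z=\{w:\langle\xi,w\rangle\le R\ \text{ for all points }(\xi,R)\}.$$

A fixed $w$ lies in $Z$ with probability $e^{-w^T\Sigma w/2}$. If $\Sigma$ is invertible, $Z$ is almost surely a polytope, and exactly $d$ constraints are tight at each vertex. If $\Sigma$ is singular, $Z$ contains $\ker\Sigma$.

We need a case of the Aomoto–Forrester identity [14], which extends a formula of Boole. We include a proof. The quotient $p/r$ is taken coordinatewise.

**Lemma IV.2.** *Let $Q$ be positive definite, $p\in(0,\infty)^d$, and $F(r)=Qr-p/r$. For measurable $\varphi\ge0$,*

$$\int_{\mathbb R^d}\varphi(F(r))\,dr=\frac1{\det Q}\int_{\mathbb R^d}\varphi(v)\,dv.$$

*Proof.* On each open orthant, $\frac12r^TQr-\langle v,r\rangle-\sum p_i\log|r_i|$ is strictly convex and tends to infinity at the boundary and at infinity. So $F$ maps each orthant diffeomorphically onto $\mathbb R^d$, with Jacobian at least $\det Q$. The image of Lebesgue measure under $F$ therefore has a bounded density $N$.

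Let $\varphi(v)=\int\chi(k)e^{j\langle k,v\rangle}dk$, where $\chi$ is smooth and compactly supported in $\{k_i>0,\ (Qk)_i>0\}$. As a function of $r_i$, the exponential $e^{j\langle k,F(r)\rangle}$ is a constant multiple of $\exp\{j((Qk)_ir_i-k_ip_i/r_i)\}$. This is bounded and holomorphic in the upper half-plane. By Cauchy's theorem its integral against $(1-j\tau r_i)^{-2}dr_i$ vanishes for $\tau>0$. Integrate over $k$, then over the other coordinates of $r$, and let $\tau\to0$. Since $\varphi\circ F$ is integrable, we get $\int\varphi N=0$.

By conjugation the same holds for the set $\{k_i<0,\ (Qk)_i<0\}$. These $2d$ open sets cover $\mathbb R^d\setminus\{0\}$, because $k^TQk>0$. Hence the Fourier transform of $N$ is supported at the origin. So $N$ is a bounded polynomial, that is, a constant.

By scaling, this constant is unchanged when $p$ is replaced by $\tau p$. Take $\varphi(v)=e^{-v^TQ^{-1}v/2}$ and let $\tau\to0$. The integrand is at most $e^{\tau\sum p_i-r^TQr/2}$, so dominated convergence gives $N=1/\det Q$. ∎

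**Lemma IV.3.** *Suppose $\Sigma$ is invertible. Let $B=\Sigma^{-1/2}$, and let $g$ be standard normal and independent of $Z$.*

*(a) $\mathbb E\,h_Z(g)^2\ge(1+1/d)(\operatorname{tr}B)^2$, with equality if $\Sigma$ is a multiple of $I$.*

*(b) For $0<\eta<1$, with probability at least $1-C\exp(-c\eta^2\operatorname{tr}B/\|B\|)$, there is $w'\in Z$ with*

$$\langle g,w'\rangle\ge(1-3\eta)\operatorname{tr}B,\qquad\|w'\|\le3\|B\|\sqrt d .$$

*The constants $C,c>0$ are absolute.*

*Proof.* Write $Z=B\tilde Z$, where $\tilde Z$ is the cell with normals $B\xi$. Their measure $\tilde\nu$ has second moment matrix $I$. Let $w$ be the almost surely unique maximizer of $\langle g,\cdot\rangle$ on $\tilde Z$, and put $H=\langle g,w\rangle\ge0$. Our test point is $w'=Bw$.

*An identity for $(w,g)$.* Let $X$ have the $d$ tight normals at $w$ as columns, and let $R$ be the vector of their right-hand sides. Then $w=X^{-T}R$, and optimality means $g=X\lambda$ with $\lambda\ge0$. For $f\ge0$, the multivariate Mecke formula [15, Theorem 4.4] gives

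$$\mathbb Ef(w,g)=\frac1{d!}\int d\tilde\nu^{\otimes d}\,|\det X|\int_{R,\lambda>0}f(w,g)\,\frac{e^{-(\|w\|^2+\|g\|^2)/2}}{(2\pi)^{d/2}}\prod_i2R_i\ dR\,d\lambda .$$

Here $e^{-\|w\|^2/2}$ is the probability that no other constraint excludes $w$.

Since $\tilde\nu$ is even, we may average over the $2^d$ sign changes of the triples $(\xi_i,R_i,\lambda_i)$. This replaces $R$ by $r\in\mathbb R^d$, the product by $\prod|r_i|$, and the constraints by $r_i\lambda_i>0$. The substitution $\lambda=p/r$ then cancels the product. The inner integral now runs over $r\in\mathbb R^d$ and $p>0$, and $H=\sum p_i$.

For a positive definite matrix $M$ we have

$$Mw-g=X(Qr-p/r),\qquad Q=X^{-1}MX^{-T}.$$

Apply Lemma IV.2 and the Cauchy–Binet identity $\int(\det X)^2d\tilde\nu^{\otimes d}=d!$. For $\varphi,\psi\ge0$ we obtain

$$\mathbb E\Big[e^{(\|w\|^2+\|g\|^2)/2}\varphi(Mw-g)\,e^{-H}\psi(H)\Big]=\frac{\int\varphi}{(2\pi)^{d/2}\det M}\int_{p>0}\psi\big({\textstyle\sum} p_i\big)e^{-\sum p_i}dp.\tag{2}$$

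Taking $M=I$ shows that $v:=w-g$ is standard normal and independent of $H$, and that $\mathbb EH=d$ and $\mathbb EH^2=d(d+1)$. Taking $\varphi(y)=e^{-y^TM^{-1}y/2}$ gives

$$\mathbb E\Big[\psi(H)\exp\big\{-\tfrac12w^T(M-I)w+\tfrac12g^T(I-M^{-1})g\big\}\Big]=\frac{\mathbb E\psi(H)}{\sqrt{\det M}}.\tag{3}$$

We will combine this with

$$2g^TBw=w^TBw+g^TBg-v^TBv.\tag{4}$$

*Part (a).* Let $\psi(H)$ be $1$ or $H$. Put $M=I+\tau B$ in (3) and differentiate at $\tau=0$. This is permitted because $g$ and $w=g+v$ have Gaussian tails. We get

$$\mathbb E[\psi(H)(w^TBw-g^TBg)]=\operatorname{tr}B\cdot\mathbb E\psi(H)=\mathbb E[\psi(H)v^TBv].$$

By (4), $\mathbb E[\psi(H)g^TBw]=\mathbb E[\psi(H)g^TBg]$. In particular $\mathbb E\,g^TBw=\operatorname{tr}B$. Since $\nabla_gH=w$, Gaussian integration by parts yields

$$\mathbb E[H\,g^TBw]=\mathbb E[H\,g^TBg]=\operatorname{tr}B\cdot\mathbb EH+\mathbb E\,g^TBw=(d+1)\operatorname{tr}B.$$

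Now $h_Z(g)\ge g^TBw$, so Cauchy–Schwarz gives

$$(d+1)^2(\operatorname{tr}B)^2\le d(d+1)\,\mathbb Eh_Z(g)^2.$$

If $B=bI$, then $h_Z(g)=bH$ and equality holds.

*Part (b).* Take $\psi=1$ and $M=I+\tau B$ with $\tau=\eta/\|B\|$. Then $I-M^{-1}\succeq(1-\eta)\tau B$ and $\log\det M\ge(1-\eta)\tau\operatorname{tr}B$. By (3) and Markov's inequality,

$$w^TBw-(1-\eta)g^TBg\ge(1-2\eta)\operatorname{tr}B$$

except with probability at most $\exp(-\eta^2\operatorname{tr}B/(2\|B\|))$. Standard tail bounds for Gaussian quadratic forms give, with the stated probability,

$$g^TBg\ge(1-\eta)\operatorname{tr}B,\qquad v^TBv\le(1+\eta)\operatorname{tr}B,\qquad\|g\|,\|v\|\le\tfrac32\sqrt d.$$

Then (4) gives $g^TBw\ge(1-3\eta)\operatorname{tr}B$, and $\|w\|\le3\sqrt d$. ∎

By Jensen's inequality,

$$\operatorname{tr}B\ge d^{3/2}(\operatorname{tr}\Sigma)^{-1/2}.\tag{5}$$

### C. Adding Distant Constraints

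Fix $s>0$. For a closed convex set $K\ni0$, define

$$V(K)=\max_{w\in K}\Big\{\langle g,w\rangle-\frac{\|w\|^2}{2s}\Big\}.$$

The maximizer is the projection of $sg$ onto $K$, and it equals $\nabla_gV(K)$.

The first lemma turns half-spaces into symmetric slabs. The use of random signs goes back to Wendel [16].

**Lemma IV.4.** *Fix $g$, a closed convex set $L\ni0$, and finitely many pairs $(\xi_k,R_k)$ with $R_k>0$. Let $\epsilon_k$ be independent uniform signs. Then*

$$V\big(L\cap\{\epsilon_k\langle\xi_k,w\rangle\le R_k\ \text{ for all }k\}\big)$$

*and*

$$V\big(L\cap\{|\langle\xi_k,w\rangle|\le R_k\ \text{ whenever }\epsilon_k=1\}\big)$$

*have the same distribution.*

*Proof.* Let $w_0$ be the maximizer on a closed convex set $K\ni0$, and let $H_\pm=\{\pm\langle\xi,w\rangle\le R\}$. One of these half-spaces contains $w_0$, say $H_-$. Then $V(K\cap H_-)=V(K)$. The maximizer on $K\cap H_+$ is either $w_0$ or a point of $\partial H_+$, and in both cases it lies in $H_-$. Thus $V(K\cap H_+)=V(K\cap H_+\cap H_-)$.

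So a half-space with a random sign has the same effect on $V$ as a slab that is present with probability $1/2$. Make this replacement one index at a time. ∎

The second lemma bounds the cost of adding slabs to a symmetric set. It plays the role that Šidák's inequality plays in Rothvoss's projection argument [17].

**Lemma IV.5.** *Let $K=-K$ be nonempty, closed and convex, and let $L$ be a finite intersection of slabs $\{|\langle\xi_k,w\rangle|\le r_k\}$. Put*

$$W=\sum_k\exp\Big(-\frac{r_k^2}{4s^2\|\xi_k\|^2}\Big).$$

*For standard normal $g$ and $b>0$,*

$$\mathbb P\{V(K)-V(K\cap L)>s(5W+b)\}\le e^{-b/2}.$$

*Proof.* Let $K'\subseteq K$ be closed and convex with $0\in K'$. Let $w,w'$ be the maximizers on $K,K'$, and let $\Delta=V(K)-V(K')$. Strong concavity gives

$$\|\nabla_g\Delta\|^2=\|w-w'\|^2\le2s\Delta.$$

Hence $\sqrt{2\Delta/s}$ is a $1$-Lipschitz function of $g$.

Consider one slab $\{|\langle\xi,w\rangle|\le r\}$. Take $K'=K\cap\{\langle\xi,\cdot\rangle=0\}$ and set $f=\operatorname{sgn}\langle\xi,w\rangle\sqrt{2\Delta/s}$. Since $w$ is continuous in $g$ and $\Delta=0$ whenever $\langle\xi,w\rangle=0$, the function $f$ is also $1$-Lipschitz. It is odd because $K$ is symmetric. Gaussian concentration gives $\mathbb P\{|f|>y\}\le2e^{-y^2/2}$.

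We have $|\langle\xi,w\rangle|=|\langle\xi,w-w'\rangle|\le s\|\xi\||f|$. So the slab lowers $V$ only if $|f|>y:=r/(s\|\xi\|)$, and then by at most $\Delta=sf^2/2$. Its expected cost is at most

$$\frac s2(2y^2+4)e^{-y^2/2}\le\frac{5s}2e^{-y^2/4}.$$

Symmetry is preserved as the slabs are added one by one. For $K'=K\cap L$ we therefore get $\mathbb E\sqrt{2\Delta/s}\le\sqrt{5W}$. By Gaussian concentration, $\sqrt{2\Delta/s}\le\sqrt{5W}+\sqrt b$ with probability at least $1-e^{-b/2}$. Squaring proves the lemma. ∎

### D. Proof of Theorem III.1

Let $\rho=\cos\theta$ and $\eta=c_1\varepsilon$, where $c_1$ is a small absolute constant. Choosing $c_0\le c_1^4$ ensures $\rho\le\eta^4\sigma$. Set

$$s=\rho/\eta^2,\qquad t=\rho/\eta^3\le\eta\sigma .$$

Extra measurements only shrink the feasible set, so we may assume $m=\lfloor(4-\varepsilon)n/\rho^2\rfloor$. Then $2n\le m\rho^2\le4n$. Below, "w.h.p." means with probability at least $1-e^{-cn}$ for $n\ge n_0$, where $c,n_0$ depend only on $\varepsilon,\sigma,\theta$.

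**Step 1: normalization.** Write $x_0=y/\|y\|$, where $y$ has independent $\mathcal N_{\mathbb C}(0,1)$ entries. Let $P$ project onto the span of the eigenvectors of $\sum_ia_i^\circ a_i^{\circ*}$ with eigenvalue at most $m/(\eta n)$. This matrix has trace at most $m$, so at most $\eta n$ eigenvectors are omitted. The space $E=\operatorname{range}(P)\cap y^\perp$ therefore has real dimension $d$ with $2(1-\eta)n-2\le d\le2n$. Let $P_E$ project onto $E$, and define

$$\tau_i^2=\|Pa_i^\circ\|^2+\sigma^2,\quad\sigma_i=\frac\sigma{\tau_i},\quad v_i=\frac{P_Ea_i}{\tau_i},\quad z_i=\frac{a_i^*y}{\tau_i},\quad\beta_i=\frac{a_i^{\circ*}y}{\tau_i}.$$

Note that $\sigma/\sqrt2\le\sigma_i\le1$. Given $y$, the $z_i$ are independent of each other and of all the $v_i$. Their laws are $\mathcal N_{\mathbb C}(\beta_i,\omega_i)$ with $\omega_i=\sigma_i^2\|y\|^2/n$. Gaussian tail bounds and a union bound give, w.h.p.,

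$$\big|\|y\|^2/n-1\big|\le\eta,\qquad\max_i\|v_i\|^2\le1+\eta.\tag{6}$$

For $r\in\{0,4s\}$ put

$$f_i(r)=\frac1{(1+\eta)^2\sigma_i^2+r^2}\exp\Big(-\frac{|\beta_i|^2}{(1+\eta)^2\sigma_i^2+r^2}\Big).$$

Given $(I-P)y$, the variable $\beta_i$ is circular Gaussian with variance $1-\sigma_i^2$. So $f_i(r)$ has conditional mean at most $[(1+\eta)^2\sigma_i^2+r^2+1-\sigma_i^2]^{-1}\le1$.

Each $f_i(r)$ is $O(\sigma^{-3})$-Lipschitz in $\beta_i$, and the map $Py\mapsto(\beta_i)_i$ is $\sigma^{-1}\sqrt{m/(\eta n)}$-Lipschitz. The sum of the $f_i(r)$ is thus $C(\varepsilon,\sigma,\theta)\sqrt n$-Lipschitz in $Py$. Gaussian concentration gives, w.h.p.,

$$\sum_if_i(r)\le(1+\eta)m,\qquad r\in\{0,4s\}.\tag{7}$$

From now on we condition on $y$ and the $v_i$, and assume (6) and (7).

**Step 2: covering the small measurements by a Poisson process.** We have $|z-\beta_i|^2\ge|\beta_i|^2/(1+\eta)-|z|^2/\eta$ and $t^2/\sigma_i^2\le2\eta^2$. Hence on the disc $|z|\le t$ the density of $z_i$ is at most $(1+O(\eta))f_i(0)/\pi$. Also

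$$q_i:=\mathbb P\{|z_i|\le t\}\le t^2/\omega_i\le3\eta^2.$$

We generate the $z_i$, independently over $i$, as follows. Take a Poisson process on the disc whose intensity is the density of $z_i$ multiplied by $-q_i^{-1}\log(1-q_i)\le1+\eta$. It is nonempty with probability $q_i$. Independently, draw $z_i'$ from the law of $z_i$ conditioned on $|z_i|>t$. Let $z_i$ be a uniformly chosen point of the process if there is one, and let $z_i=z_i'$ otherwise. This gives $z_i$ the correct law.

By adding independent points, enlarge the process to a Poisson process on $\mathbb C$ of constant intensity $(1+O(\eta))f_i(0)/\pi$. Map each of its points $Re^{j\phi}$ to the pair $(\xi,R)=(e^{j\phi}v_i,R)$. Pool these pairs over $i$. Finally, add an independent process as in Section IV-B whose measure is $\eta m$ times the uniform law on the unit sphere of $E$.

The result is a process as in Section IV-B, independent of the $z_i'$, with

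$$\|\xi\|^2\le2,\quad\nu(E)\le2m,\quad\operatorname{tr}\Sigma\le(1+O(\eta))m,\quad\Sigma\succeq(\eta m/d)I.\tag{8}$$

Let $Z\subset E$ be its cell, and let $Z_t\supseteq Z$ be the set cut out by the finitely many points with $R\le t$. Let $L\subset E$ be the intersection of the slabs

$$|\operatorname{Re}(v_i^*w/z_i')|\le1,\qquad|\operatorname{Im}(v_i^*w/z_i')|\le1\qquad(1\le i\le m),$$

$$|\operatorname{Re}\xi^*w|\le R/\eta^4,\qquad|\operatorname{Im}\xi^*w|\le R/\eta^4\qquad(\text{points with }R\le t).$$

By construction, every $w\in Z_t\cap L$ satisfies

$$\operatorname{Re}\frac{a_i^*w}{a_i^*y}\le1,\qquad\Big|\frac{a_i^*w}{a_i^*y}\Big|\le\frac2{\eta^4}\qquad(1\le i\le m).\tag{9}$$

**Step 3: the weight of the slabs.** Since $|z_i'|>t=s/\eta$, the quantity $W$ of Lemma IV.5 satisfies

$$W\le2e^{-1/(16\eta^2)}\sum_ie^{-|z_i'|^2/(16s^2)}+2\sum_{(\xi,R)}e^{-R^2/(8s^2\eta^8)}.$$

For the first sum, put $r=4s$. Then

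$$\mathbb Ee^{-|z_i'|^2/r^2}\le2\,\mathbb Ee^{-|z_i|^2/r^2}=\frac{2r^2}{r^2+\omega_i}e^{-|\beta_i|^2/(r^2+\omega_i)}\le4r^2f_i(r).$$

By (7) and Hoeffding's inequality, the first sum is $O(s^2m)=O(n/\eta^4)$ w.h.p.

Call the second sum $Y$. Its mean is $8s^2\eta^8\nu(E)=O(\eta^4n)$. Its terms lie in $[0,1]$, so the Poisson exponential formula gives $\mathbb Ee^Y\le e^{2\mathbb EY}$. For small $c_1$, Markov's inequality now shows that

$$W\le\eta^3n\quad\text{w.h.p.}\tag{10}$$

**Step 4: a better feasible point.** Write $u=\hat g/\|\hat g\|$ with $\hat g$ standard normal in $y^\perp$, and put $g=P_E\hat g$. Let $h_0=(2n)^{3/2}/\sqrt m$, so that $h_0\ge\rho n$. By (5) and (8),

$$\operatorname{tr}B\ge(1-O(\eta))h_0,\qquad\|B\|^2\le\rho^2/\eta.$$

In particular $\operatorname{tr}B/\|B\|\ge\sqrt\eta\,n/2$. Lemma IV.3(b) gives, w.h.p.,

$$V(Z_t)\ge V(Z)\ge(1-3\eta)\operatorname{tr}B-9\eta\rho n\ge(1-O(\eta))h_0 .$$

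Keep each point with $R\le t$ independently with probability $1/2$, and let $Z'$ be the intersection of the slabs $|\langle\xi,w\rangle|\le R$ over the kept points. Multiplying the normals by independent signs preserves the law of the process and leaves $L$ unchanged. By Lemma IV.4, $V(Z_t)$ has the law of $V(Z')$, and $V(Z_t\cap L)$ has the law of $V(Z'\cap L)$.

The set $Z'$ is symmetric, and $g$ is independent of $(Z',L)$. Lemma IV.5 with $b=\eta^3n$, together with (10), gives $V(Z')-V(Z'\cap L)\le6\eta\rho n$ w.h.p. Therefore

$$V(Z_t\cap L)\ge(1-O(\eta))h_0\quad\text{w.h.p.}$$

Let $w$ be the maximizer on $Z_t\cap L$. Since $\|\hat g\|\|y\|\le(1+O(\eta))\sqrt2\,n$ w.h.p.,

$$\Big\langle u,\frac w{\|y\|}\Big\rangle\ge(1-O(\eta))\,2\sqrt{\frac nm}\ge(1-O(\eta))\Big(1+\frac\varepsilon8\Big)\rho .$$

By (9), Lemma IV.1(b) applies to $w/\|y\|$ with $\Lambda=2/\eta^4$ and $\lambda=\eta^9/8$. Also $\sin\theta\ge1-\eta$. For small $c_1$, the resulting feasible point has objective at least $\rho+\lambda\varepsilon\rho/16$. This proves the bound on the value, with $c_0=c_1^9/128$.

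The bound on the error follows from $\operatorname{dist}(\hat x,x_0)\ge|x_{\rm init}^*\hat x|-\rho$. ∎

### E. Proof of Theorem III.2

Rescaling a measurement vector does not change (1). We may therefore assume that the common law $\mu$ lives on the unit sphere $S$ and is invariant under multiplication by $e^{j\phi}$. Put $d=2n-2$. We begin with a slicing lemma of a kind familiar in geometric measure theory [18].

**Lemma IV.6.** *For almost every $x\in S$ there is a finite phase-invariant measure $\mu_x$ on $S\cap x^\perp$ with the following property. As $r\to0$, the image of $r^{-2}\mu$ under $a\mapsto(a,a^*x/r)$ converges vaguely on $S\times\mathbb C$ to $\mu_x\otimes dz/\pi$.*

*Proof.* By homogeneity it suffices to treat almost every $x\in\mathbb C^n$. Fix an index $k$ and all coordinates of $x$ except $x(k)$. On $U_k=\{a\in S:a(k)\ne0\}$ write

$$a^*x=\overline{a(k)}\,\big(x(k)-\zeta(a)\big),$$

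where $\zeta$ does not depend on $x(k)$.

For $\varphi\in C_c(U_k)$, apply Lebesgue's differentiation theorem to the image of $\varphi\mu$ under $\zeta$, including its singular part. For almost every $x(k)$ there is a number $\ell(\varphi)$ such that

$$r^{-2}\int\varphi(a)\,\chi\Big(\frac{x(k)-\zeta(a)}r\Big)d\mu(a)\to\ell(\varphi)\int\chi\,dz\qquad\text{for all }\chi\in C_c(\mathbb C).$$

Use a countable dense family of functions $\varphi$ that includes cutoffs for an exhaustion of $U_k$. This gives vague convergence on $U_k\times\mathbb C$ to the product of a Radon measure with Lebesgue measure. The map $(a,z)\mapsto(a,\overline{a(k)}z)$ preserves this product form.

By Fubini's theorem, almost every $x$ works for all $k$, and the $U_k$ cover the compact set $S$. The limit is supported on $a^*x=0$ and inherits phase invariance from $\mu$. ∎

**The limit $T$.** Condition on $x_0=x$ as in the lemma. Put $r=\cos\theta$ and $m=\lfloor t/r^2\rfloor$ for a fixed $t>0$. By the Poisson limit theorem, the points $(a_i,a_i^*x/r)_{i\le m}$ converge in distribution to a Poisson process of intensity $t\mu_x\otimes dz/\pi$. Realize this convergence almost surely.

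Each point $(a,z)$ imposes the constraint $\operatorname{Re}(a^*w/z)\le1$ on $\mathcal K/r$. Only points with $|z|\le b$ affect the ball of radius $b$, and the origin is interior to all the limiting half-spaces. So $\mathcal K/r$ converges on bounded sets to the cell with $\nu=t\mu_x$. That cell has the law of $t^{-1/2}Z_x$, where $Z_x$ is the cell with $\nu=\mu_x$.

Let $\Sigma_x$ be the second moment matrix of $\mu_x$. If $\Sigma_x$ is invertible, the limit is bounded. By convexity $\mathcal K/r$ is then eventually bounded, and its support function converges. If $\Sigma_x$ is singular, the limit almost surely has infinite support function at $u$, and $h_{\mathcal K/r}(u)\to\infty$.

Exact recovery persists when measurements are added, and $\cot\theta/r\to1$. Lemma IV.1 therefore gives $\mathbb P\{M_\theta\cos^2\theta\le t\}\to\mathbb P\{T\le t\}$ at every continuity point $t$, where

$$T=h_{Z_{x_0}}(u)^2 .$$

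**Part (a).** Let $\kappa_r(x)=r^{-2}\mu\{|a^*x|<r\}$ and $\kappa(x)=\mu_x(S)=\operatorname{tr}\Sigma_x$. Then $\kappa_r\to\kappa$ almost everywhere, and

$$\mathbb E\kappa_r(x_0)=\frac{1-(1-r^2)^{n-1}}{r^2}\to n-1.$$

Fatou's lemma gives $\mathbb E\kappa(x_0)\le n-1$. Write a standard normal vector as $g=\|g\|u$, and note that $T=\infty$ when $\Sigma_{x_0}$ is singular. Lemma IV.3(a), (5) and Jensen's inequality give

$$\mathbb ET\ge\mathbb E\,\frac{d(d+1)}{\kappa(x_0)}\ge\frac{d(d+1)}{n-1}=4n-2 .$$

If $\mu$ is uniform, then $\mu_x$ is uniform with mass $n-1$. Hence $\Sigma_x=I/2$ and equality holds throughout.

Conversely, equality forces $\kappa=n-1$ almost everywhere. Scheffé's lemma then gives $\kappa_r\to n-1$ in $L^1$. Let $Y$ be a spherical harmonic of bidegree $(k,k)$ with $k\ge1$. The zonal harmonic of this bidegree is the Jacobi polynomial $P_k^{(n-2,0)}(2|a^*x|^2-1)$ [19]. So the average of $Y$ over $S\cap a^\perp$ is $\lambda_kY(a)$, where

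$$\lambda_k=\frac{P_k^{(n-2,0)}(-1)}{P_k^{(n-2,0)}(1)}=(-1)^k\binom{k+n-2}{k}^{-1}\ne0.$$

By Fubini's theorem and the continuity of $Y$,

$$0=\lim_{r\to0}\mathbb E[Y(x_0)\kappa_r(x_0)]=(n-1)\lambda_k\int Y\,d\mu .$$

These harmonics and the constants span a dense subspace of the continuous phase-invariant functions. Hence $\mu$ is uniform.

**Part (b).** Let $A_x=\int aa^*\,d\mu_x$, acting on the complex space $x^\perp$. By phase invariance, $\Sigma_x$ is the real form of $A_x/2$. Write $G$ for the Gram determinant of $a_1,\dots,a_{n-1}$. Cauchy–Binet and Lemma IV.6 give

$$(n-1)!\,\det A_x=\lim_{r\to0}r^{-2(n-1)}\int G\prod_{i<n}\mathbf 1\{|a_i^*x|<r\}\,d\mu^{\otimes(n-1)}.$$

The projection of $x_0$ onto a fixed complex hyperplane is uniform in the unit ball of that hyperplane. So for fixed vectors $a_i$,

$$G\cdot\mathbb P\{|a_i^*x_0|<r\text{ for all }i<n\}\le(n-1)!\,r^{2(n-1)}.$$

Fatou's lemma yields $\mathbb E\det A_{x_0}\le1$.

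Apply this bound to the mixture of $\mu$ and the uniform law with weights proportional to $1$ and $\eta$. It gives $\mathbb E\det(A_{x_0}+\eta I)\le(1+\eta)^{n-1}$. Hence, except with probability at most $(1+\eta)^{-(n-1)}$,

$$\det(A_{x_0}+\eta I)\le(1+\eta)^{2(n-1)}.$$

Add independent isotropic constraints to $Z_{x_0}$ so that the second moment matrix becomes $\Sigma_{x_0}+\eta I/2$. This only shrinks the cell. On the event above, the arithmetic–geometric mean inequality shows that the new matrix $B$ has $\operatorname{tr}B\ge\sqrt2\,d/(1+\eta)$. Also $\|B\|\le\sqrt{2/\eta}$.

Lemma IV.3(b) and the tail bound for $\|g\|^2>(1+\eta)d$ now give

$$T\ge(1-O(\eta))\,2d=(1-O(\eta))\,4(n-1),$$

except with probability at most $Ce^{-c\eta^3n}$. Taking $\eta$ to be a small constant multiple of $\varepsilon$ completes the proof. ∎
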